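# Online Orthogonal Dictionary Learning Without Side Information: Backward-Adaptive Transform Coding Converges at Every Bit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal dictionary learned online for compression must also be known to the decoder. Backward adaptation avoids transmitting it: both sides diagonalize the empirical covariance of the reconstructed samples. The learner is then trained on data distorted by its own dictionary. Goyal, Zhuang and Vetterli studied this scheme for Gaussian sources in 2000. They proved convergence to the Karhunen–Loève (KL) dictionary only for modified systems, leaving the actual scheme open. This paper settles the question. We relax the orthogonal constraint to a spectral ball, identify the dictionary update with a Frank-Wolfe oracle, and show that a Frank-Wolfe gap has negative drift despite the quantization bias. This gives almost sure convergence for every dimension, covariance, initialization and quantizer step, without dither. One-bit quantization is also covered. For nonsingular sources and multilevel quantizers, suitable averaging weights give mean squared error $\mathcal O(N^2/t)$ with no eigenvalue gap assumption. The original uniform weights provably lose the $1/t$ rate under coarse quantization.

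## I. Introduction

Transform coding expands a sample $y\in\mathbb R^N$ in an orthogonal dictionary $D$ and quantizes each coefficient. For Gaussian data, the standard target is a KL dictionary, that is, an eigenbasis of the covariance $\Sigma$. When $\Sigma$ is unknown, the dictionary has to be learned from the stream.

There are two ways to keep the decoder informed. In forward adaptation, the encoder learns from clean samples and transmits the dictionary from time to time. This is the design used by Xue and Lau [1] for compression on edge devices. In backward adaptation, both sides learn from the reconstructions. With a scalar quantizer $q$, they compute

$$
\hat y_t=D_{t-1}\,q(D_{t-1}^{T}y_t),\qquad G_t=\frac1t\sum_{s\le t}\hat y_s\hat y_s^{T},\qquad D_t=\text{an eigenbasis of }G_t. \tag{1}
$$

No dictionary is ever sent. However, (1) is online principal component analysis (PCA) on data that the learner itself has distorted. The bias depends on the current dictionary, and under coarse quantization it can be as large as the signal.

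Goyal, Zhuang and Vetterli [2] showed that (1) is universal among transform coders *if* the dictionary converges to a KL dictionary. They proved convergence after adding dither, which makes the quantization error independent of the data. They also studied a noise-free iteration in which the average is replaced by an expectation. For that iteration, they proved convergence for suitably varying quantizer steps, and for a small fixed step when $N=2$. For (1) itself, their evidence was simulation, and we know of no later proof.

Related results do not cover this problem. Mary and Slock [3] analyze backward adaptation with high-rate approximations. Covariance estimation from quantized samples, as in [4], uses fixed coordinates and has no feedback. Contraction arguments for decision-dependent data [5] need the distribution to depend weakly on the model. Here the dependence on $G_t$ need not even be continuous, because eigenvectors can jump.

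We borrow weighted averaging from [1], and our formulation resembles the approach of that paper: replace the orthogonal group by a spectral ball, and drive a Frank-Wolfe oracle with a recursively averaged gradient (the averaging is taken there from [6]). The analysis in [1] assumes unbiased gradients and concerns stationary points. To handle the bias and obtain global convergence, we build the objective from the quantizer and evaluate the Frank-Wolfe gap at the true covariance. Our contributions are the following.

- **Convex Relaxation of Backward Adaptation**: The eigendecomposition in (1) solves a convex problem over a spectral ball. The mean update is a descent direction for the associated gap, however coarse the quantizer is.
- **Global Convergence Without Dither**: Scheme (1) converges almost surely for every uniform quantizer and every $\Sigma\succeq0$. For $\Sigma\succ0$, it converges for every nonzero odd nondecreasing quantizer of at most linear growth. The noise-free iteration of [2] also converges, for every dimension and every fixed step.
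- **Convergence Rates**: We give a non-asymptotic $\mathcal O(N^2/t)$ bound. For the weights in (1), the $1/t$ rate holds when the quantizer step is at most $2\sqrt{\lambda_{\min}(\Sigma)}$. It fails for distinct eigenvalues when the step is at least $4\sqrt{\lambda_{\min}(\Sigma)}$.

Section II gives the model and the relaxation. Section III states the convergence results, Section IV gives two applications, and Section V concludes. The main proofs are in the appendices.

**Notations.** $\mathbb O(N)$ is the orthogonal group and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. We write $\operatorname{off}(A)^2=\sum_{i\ne j}A_{ij}^2$. The quantizer acts on vectors entrywise, while other scalar functions act on symmetric matrices through their eigenvalues. The density of $\mathcal N(0,s)$ is $\phi_s$, and $g\sim\mathcal N(0,1)$. $\mathbb E_{t}$ denotes expectation given the history up to time $t$.

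## II. Signal Model and Problem Formulation

### A. Signal Model

At time $t$, the encoder receives $M\ge1$ samples $y_t^1,\dots,y_t^M$. All samples are i.i.d. $\mathcal N(0,\Sigma)$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$.

**Assumption 1.** The quantizer $q:\mathbb R\to\mathbb R$ is odd, nondecreasing and not identically zero, and $|q(z)|\le b(1+|z|)$ for some $b$.

We call $q$ *multilevel* if it is not constant on $(0,\infty)$. Examples are hard thresholding, dead-zone quantizers, and the uniform quantizer $q_\Delta$, which rounds to the nearest multiple of $\Delta$ with ties toward zero. The only other case allowed by Assumption 1 is the *one-bit* quantizer, a positive multiple of the sign function. For every $D\in\mathbb O(N)$,

$$
\mathbb E\|q(D^Ty)\|^4\le V:=8b^4\big(N^2+3(\operatorname{tr}\Sigma)^2\big).
$$

### B. Backward-Adaptive Formulation

A dictionary $D$ is a KL dictionary exactly when $S=D^T\Sigma D$ is diagonal. The goal is therefore to prove that

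$$
\operatorname{off}(S_t)\to0,\qquad S_t:=D_t^T\Sigma D_t .
$$

If the eigenvalues of $\Sigma$ are distinct, this means that $D_t$ converges to the KL dictionary up to the signs and order of its columns.

For $z\sim\mathcal N(0,S)$, let $C=C(S)=\mathbb E[q(z)q(z)^T]$. The reconstruction $Dq(D^Ty)$ has covariance

$$
\bar A(D)=D\,C(D^T\Sigma D)\,D^T .
$$

Define

$$
c(s)=\mathbb E\,q(\sqrt s\,g)^2,\qquad \alpha(s)=\int\phi_s\,dq,\qquad \kappa(s,s',v)=\iint\phi_{s,s',v}\,dq\,dq,
$$

where $\phi_{s,s',v}$ is the centered bivariate normal density with variances $s,s'$ and covariance $v$.

**Lemma 1 (Moments of the Quantized Code).** The functions $\alpha$ and $\kappa$ are smooth and positive for $s,s'>0$ and $v^2<ss'$. The function $c$ is nondecreasing on $[0,\infty)$ and smooth on $(0,\infty)$, with $c'>0$ if $q$ is multilevel. Moreover, $C_{ii}=c(S_{ii})$. If $i\ne j$ and $S_{ii}S_{jj}>0$, then $C_{ij}$ is continuous in $S$ and

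$$
C_{ij}=\int_0^{S_{ij}}\kappa(S_{ii},S_{jj},v)\,dv. \tag{2}
$$

In all cases, $C_{ij}$ has the same sign as $S_{ij}$.

*Proof:* See Appendix A. Formula (2) is Price's theorem [7].

### C. Orthogonal Constraint Relaxation

Let $q$ be multilevel, and fix $u>0$ with $u\ge\lambda_1$. We attach a variance $v_i\in[0,u]$ to each column of $D$ and form $X=D\operatorname{diag}(v)D^T$. These matrices fill the symmetric spectral ball

$$
\mathbb B=\{X=X^T:\ \|X-\tfrac u2I\|\le\tfrac u2\}.
$$

Put $f(s)=\int_0^sc(s')\,ds'$, which is strictly convex. The relaxed problem is

$$
\mathscr P(G):\qquad \underset{X\in\mathbb B}{\text{maximize}}\quad\langle G,X\rangle-\operatorname{tr}f(X).
$$

This is the oracle of the generalized Frank-Wolfe method [8]. Integrating a response function to obtain a convex objective follows the matching-loss construction of [9].

Let $f^*(r)=\max_{0\le s\le u}\{rs-f(s)\}$, and let $\chi(r)$ be the unique maximizer. The function $\chi$ is continuous, nondecreasing, and constant outside a bounded interval.

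**Lemma 2 (Oracle for the Spectral Ball).** If $G=D\operatorname{diag}(r)D^T$, then $\chi(G)$ solves $\mathscr P(G)$, and the optimal value is $\operatorname{tr}f^*(G)$.

*Proof:* Let $X\in\mathbb B$ and $\tilde X=D^TXD$. By Lemma 4 and Jensen's inequality, $\operatorname{tr}f(X)\ge\sum_if(\tilde X_{ii})$. The objective is thus at most $\sum_i[r_i\tilde X_{ii}-f(\tilde X_{ii})]\le\sum_if^*(r_i)$, with equality at $\chi(G)$. ∎

**Definition 1 (Frank-Wolfe Gap at the True Covariance).**

$$
W(G)=\max_{X\in\mathbb B}\big\{\langle G,X-\Sigma\rangle-\operatorname{tr}f(X)+\operatorname{tr}f(\Sigma)\big\}\ \ge 0. \tag{3}
$$

Potentials of this form are standard in dual averaging [10]. The next theorem shows that (3) remains useful under the quantization bias.

**Theorem 1 (Consistency of the Relaxation).** Let $q$ be multilevel. Let $D$ be any orthonormal eigenbasis of a symmetric matrix $G$, and put

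$$
X=\chi(G),\qquad \Gamma=\langle\Sigma-X,\ \bar A(D)-G\rangle .
$$

The following hold uniformly in $G$ and $D$.

1. $\Gamma\ge0$. For each $\epsilon>0$ there is $\gamma>0$ such that $W(G)\ge\epsilon$ implies $\Gamma\ge\gamma$.
2. $\operatorname{off}(D^T\Sigma D)\le\|X-\Sigma\|_F$, and $\|X-\Sigma\|_F\to0$ as $W(G)\to0$.

*Proof:* See Appendix B.

**Remark 1.** The coordinatewise form of the quantizer matters. A coder that keeps only the largest coefficient produces a matrix $G_t$ that is diagonal in $D_0$ for all $t$, so it never learns.

## III. Online Backward-Adaptive Algorithm

### A. The Algorithm for General Quantizers

> **Algorithm 1: Backward-adaptive dictionary learning**
>
> Initialization: $G_0=0$, any $D_0\in\mathbb O(N)$, and deterministic weights $\rho_t\in(0,1]$.
>
> For $t=1,2,\dots$
> 1. *Coding*: transmit $x_t^j=q(D_{t-1}^Ty_t^j)$, and set $\hat y_t^j=D_{t-1}x_t^j$.
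> 2. *Averaging*: $G_t=(1-\rho_t)G_{t-1}+\rho_tA_t$, where $A_t=\frac1M\sum_j\hat y_t^j(\hat y_t^j)^T$.
> 3. *Oracle*: let $D_t$ be an orthonormal eigenbasis of $G_t$.

Ties in Step 3 may be resolved by any measurable rule based on the history. Scheme (1) is the case $M=1$, $\rho_t=1/t$.

*1) Computational Efficiency:* Each iteration needs $\mathcal O(MN^2)$ operations and one symmetric eigendecomposition, with $\mathcal O(N^2)$ memory. The ball $\mathbb B$ and the function $f$ are not needed to compute $D_t$.

*2) Theoretical Effectiveness:* We begin with the main result.

**Theorem 2 (Global Convergence).** Let $q$ be multilevel, $\sum_t\rho_t=\infty$ and $\sum_t\rho_t^2<\infty$. For every $\Sigma\succeq0$ and every $D_0$, almost surely

$$
\operatorname{off}(S_t)\to0\qquad\text{and}\qquad\chi(G_t)\to\Sigma .
$$

*Proof:* See Appendix C.

To obtain rates, suppose that the spectrum of $\Sigma$ lies in $[\ell,u]$ with $\ell>0$. By Lemma 1 and compactness, there are constants $0<a\le L$ such that

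- $c'(s)\in[a,L]$ for $s\in[\ell,u]$;
- $\kappa(s,s',v)\in[a,L]$ whenever the corresponding $2\times2$ covariance matrix has spectrum in $[\ell,u]$.

These constants depend only on $q,\ell,u$. Put $\omega=a/L$. Let $\tilde c$ equal $c$ on $[\ell,u]$ and continue it linearly outside, with matching slopes. Set $\tilde X_t=\tilde c^{-1}(G_t)$. Since $D_t$ diagonalizes $\tilde X_t$, we have $\operatorname{off}(S_t)\le\|\tilde X_t-\Sigma\|_F$.

**Theorem 3 (Convergence Rate).** Let $q$ be multilevel.

1. If $t_0=2/\omega^2$ and $\rho_t=2/(\omega(t+t_0))$, then for all $t\ge1$,
$$
\mathbb E\|\tilde X_t-\Sigma\|_F^2\le\frac{t_0^2\,\|\tilde X_0-\Sigma\|_F^2}{\omega\,(t+t_0)^2}+\frac{4V}{\omega^2a^2M\,(t+t_0)} .
$$
2. If $\rho_t=1/t$, this expectation is $\mathcal O(1/t)$ for $\omega>\frac12$, $\mathcal O(\ln t/t)$ for $\omega=\frac12$, and $\mathcal O(t^{-2\omega})$ for $\omega<\frac12$.

*Proof:* See Appendix D.

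**Remark 2 (Impact of the System Parameters).** For fixed $q,\ell,u,M$, the first bound is $\mathcal O(N^2/t)$. This is also the order of the error of the sample covariance of unquantized data. The weights require prior bounds $\ell$ and $u$, and the constants deteriorate when the quantizer is coarse relative to $\sqrt\ell$.

Uniform averaging can really lose the $1/t$ rate. The threshold $\frac12$ in the next theorem is the one familiar from stochastic approximation [11].

**Theorem 4 (Slow Convergence of Uniform Averaging).** Let $q$ be multilevel, $\rho_t=1/t$, and $\lambda_1>\dots>\lambda_N>0$. Suppose that for some $i\ne j$,

$$
\theta:=\frac{\alpha(\lambda_i)\,\alpha(\lambda_j)\,(\lambda_i-\lambda_j)}{c(\lambda_i)-c(\lambda_j)}<\frac12 .
$$

Then $\limsup_t t^\beta\,\mathbb E\operatorname{off}(S_t)^2=\infty$ for every $\beta>\max\{2\theta,\frac12\}$.

*Proof:* See Appendix E.

For the one-bit quantizer, $c$ is constant on $(0,\infty)$, and the codes carry no amplitudes. The dictionary is still learned.

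**Theorem 5 (One-Bit Quantization).** Let $q$ be one-bit, $\Sigma\succ0$, $M=1$ and $\rho_t=1/t$. Then $\operatorname{off}(S_t)\to0$ almost surely, and

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{off}(S_t)^2\le\frac{\pi\lambda_1\|\Sigma\|_F\,N}{2\sqrt T}.
$$

*Proof:* See Appendix F.

### B. The Algorithm for the Uniform Quantizer

We now specialize to $q=q_\Delta$, the setting of [2].

**Lemma 3 (Properties of the Uniform Quantizer).**

1. $\dfrac{c(s')-c(s)}{s'-s}\ge\alpha(s)$ for all $s>0$ and $s'\ge0$ with $s'\ne s$.
2. $|C_{ij}|<2\alpha(S_{ii})|S_{ij}|$ whenever $i\ne j$ and $S_{ij}\ne0$.
3. If $\Delta\le2\sqrt\ell$, one can take $a=0.97$ and $L=1.13$.
4. If $\Delta\ge4\sqrt s$ and $s>0$, then $\alpha(s)<\frac12$.

*Proof:* See Appendix G.

**Corollary 1 (The Original Scheme).** For every $N$, $\Sigma$, $D_0$ and $\Delta>0$, scheme (1) satisfies $\operatorname{off}(S_t)\to0$ almost surely. If $\Delta\le2\sqrt{\lambda_N}$, then $\mathbb E\operatorname{off}(S_t)^2=\mathcal O(1/t)$. This rate fails if $N\ge2$, the eigenvalues are distinct and positive, and $\Delta\ge4\sqrt{\lambda_N}$.

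*Proof:* The first two claims follow from Theorems 2 and 3 and Lemma 3(3). For the last, take $i=1$ and $j=N$ in Theorem 4. Parts 1 and 4 of Lemma 3 give $\theta\le\alpha(\lambda_N)<\frac12$. ∎

The noise-free iteration of [2] takes full steps, so it needs a separate argument.

**Theorem 6 (The Noise-Free Iteration).** Let $q=q_\Delta$, and let $D_t$ be any orthonormal eigenbasis of $\bar A(D_{t-1})$. Then $\operatorname{off}(S_t)\to0$ for every $N$, $\Sigma\succeq0$, $D_0$ and $\Delta>0$.

*Proof:* See Appendix H.

## IV. Application Examples

*1) Example 1 (Compression on Edge Devices):* In the sensor network of [1], the edge device and the cloud can both run Algorithm 1, so that only the codes are transmitted. Let $\varphi(s)$ be the cost of coding a coefficient of variance $s$, such as its entropy or distortion under $q_\Delta$. If $\varphi$ is twice continuously differentiable on $[\ell,u]$, Lemma 4 and Taylor's formula give

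$$
\Big|\sum_i\varphi(S_{ii})-\sum_i\varphi(\lambda_i)\Big|\le\tfrac12\max_{[\ell,u]}|\varphi''|\ \operatorname{off}(S)^2 .
$$

With $M=1$ and the weights of Theorem 3(1), the expected cost of $T$ samples is therefore within $\mathcal O(N^2\ln T)$ of its value in the KL dictionary.

*2) Example 2 (PCA from a Compressed Stream):* Let $\Pi_t$ and $\Pi$ project onto $k$ leading eigenvectors of $G_t$ and $\Sigma$. Since $\tilde c$ is increasing, $\langle\tilde X_t,\Pi-\Pi_t\rangle\le0$. Hence the excess reconstruction error satisfies

$$
\langle\Sigma,\Pi-\Pi_t\rangle\le\sqrt{2k}\,\|\tilde X_t-\Sigma\|_F .
$$

The receiver thus learns a near-optimal principal subspace of every dimension without seeing a clean sample.

## V. Conclusion

We have shown that backward-adaptive transform coding learns the KL dictionary of an i.i.d. Gaussian source at every quantizer step, without dither or side information. The proof relaxes the dictionary to a spectral ball and tracks a Frank-Wolfe gap built from the quantizer. Rates for singular covariances, and extensions to non-Gaussian or time-varying sources, remain open.

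## Appendix A. Auxiliary Lemmas and Proof of Lemma 1

**Lemma 4.** Let $A,B$ be symmetric, with orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,w_j)$. The matrix $P_{ij}=\langle u_i,w_j\rangle^2$ is doubly stochastic, and

$$
\operatorname{tr}[\varphi(A)\psi(B)]=\sum_{i,j}P_{ij}\varphi(a_i)\psi(b_j),\qquad
\|\varphi(A)-\varphi(B)\|_F^2=\sum_{i,j}P_{ij}\big(\varphi(a_i)-\varphi(b_j)\big)^2 .
$$

If $(u_i)$ is the standard basis, then

$$
\sum_jP_{ij}b_j=B_{ii},\qquad\sum_jP_{ij}(b_j-B_{ii})^2=\sum_{j\ne i}B_{ij}^2 .
$$

*Proof:* Expand the spectral decompositions. The last sum equals $(B^2)_{ii}-B_{ii}^2$. ∎

**Lemma 5.** Let $\sum_t\rho_t=\infty$, let $\sum_tm_t$ converge, and let $\gamma>0$. Suppose that for large $t$,

- $w_t\le w_{t-1}+m_t-\gamma\rho_t$ when $w_{t-1}\ge\epsilon$;
- $w_t\le w_{t-1}+m_t+o(1)$ otherwise.

Then $\limsup_tw_t\le\epsilon$.

*Proof:* The sequence falls below $\epsilon$ infinitely often, since otherwise it would tend to $-\infty$. Let $s<t$ be the last index with $w_s<\epsilon$. Then $w_t\le\epsilon+o(1)+\sum_{k=s+1}^tm_k$, and $s\to\infty$ as $t\to\infty$. ∎

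*Proof of Lemma 1:* Linear growth of $q$ justifies differentiation under the integrals. Positivity of $\alpha$ and $\kappa$ holds because $dq$ is a nonzero positive measure. Since $q^2$ is nondecreasing in $|z|$, the function $c$ is nondecreasing. Differentiating $c(s)=\int_{[0,\infty)}\Pr(\sqrt s|g|>z)\,d(q^2)(z)$ gives

$$
c'(s)=\int_{(0,\infty)}\frac zs\,\phi_s(z)\,d(q^2)(z), \tag{4}
$$

which is positive for multilevel $q$.

Suppose that $S_{ii}S_{jj}>0$. Continuity of $C_{ij}$ follows by writing $z=S^{1/2}z_0$ with $z_0$ standard normal and using dominated convergence, since $q$ has only countably many jumps. As $q$ is odd, $C_{ij}$ is a covariance. Hoeffding's covariance identity gives

$$
C_{ij}=\iint\big[\Pr(z_i\le x,\,z_j\le x')-\Pr(z_i\le x)\Pr(z_j\le x')\big]\,dq(x)\,dq(x').
$$

The derivative of the bivariate normal distribution function with respect to the covariance is the density. The bracket therefore equals $\int_0^{S_{ij}}\phi_{S_{ii},S_{jj},v}(x,x')\,dv$, and Tonelli's theorem gives (2). If $S_{ii}S_{jj}=0$, then $S_{ij}=C_{ij}=0$. ∎

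## Appendix B. Proof of Theorem 1

Write $G=D\operatorname{diag}(r)D^T$, $v_i=\chi(r_i)$, $S=D^T\Sigma D$ and $C=C(S)$. Both $G$ and $X$ are diagonal in the basis $D$, so

$$
\Gamma=\sum_i(S_{ii}-v_i)\big(c(S_{ii})-r_i\big)+\sum_{i\ne j}S_{ij}C_{ij}. \tag{5}
$$

By Lemma 2,

$$
W(G)=\sum_i\big[f^*(r_i)+f(S_{ii})-r_iS_{ii}\big]+J(S),\qquad J(S):=\operatorname{tr}f(S)-\sum_if(S_{ii}). \tag{6}
$$

Each bracket is nonnegative. Since $f$ is convex and $c(u)$-Lipschitz on $[0,u]$, Lemma 4 and the Cauchy–Schwarz inequality give

$$
0\le J(S)\le c(u)\sqrt N\operatorname{off}(S).
$$

We have $f^*(r_i)=r_iv_i-f(v_i)$ and $f(S_{ii})-f(v_i)\le c(S_{ii})(S_{ii}-v_i)$. Hence the $i$-th bracket in (6) is at most the $i$-th term of the first sum in (5). It follows that

$$
\Gamma\ge\big(W(G)-J(S)\big)+\sum_{i\ne j}S_{ij}C_{ij}.
$$

The first term is nonnegative by (6), and each remaining term is nonnegative by Lemma 1.

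Now let $W(G)\ge\epsilon$. If $J(S)\le\epsilon/2$, then $\Gamma\ge\epsilon/2$. Otherwise, some $i\ne j$ satisfy

$$
|S_{ij}|\ge\epsilon':=\frac{\epsilon}{2c(u)N^{3/2}} .
$$

On the compact set $\{S\in\mathbb B:|S_{ij}|\ge\epsilon'\}$, both variances are positive. The function $S_{ij}C_{ij}$ is continuous and positive there, so it has a positive minimum. This proves part 1.

For part 2, note that $\operatorname{off}(S)\le\|S-\operatorname{diag}(v)\|_F=\|\Sigma-X\|_F$. Lemma 4 gives

$$
W(G)=\sum_{i,j}P_{ij}\big[f^*(r_i)+f(\lambda_j)-r_i\lambda_j\big],\qquad\|X-\Sigma\|_F^2=\sum_{i,j}P_{ij}(v_i-\lambda_j)^2. \tag{7}
$$

Compare $v_i$ with $(v_i+\lambda_j)/2$ in the definition of $f^*(r_i)$. This shows that the bracket in (7) is at least $\eta(v_i,\lambda_j)$, where

$$
\eta(v,\lambda)=f(v)+f(\lambda)-2f\big(\tfrac{v+\lambda}2\big).
$$

The function $\eta$ is continuous and vanishes only when $v=\lambda$. Thus for each $\delta>0$ there is $K_\delta$ with $(v-\lambda)^2\le\delta+K_\delta\,\eta(v,\lambda)$ on $[0,u]^2$. Therefore $\|X-\Sigma\|_F^2\le N\delta+K_\delta W(G)$. ∎

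## Appendix C. Proof of Theorem 2

Let $X_t=\chi(G_t)$ and $W_t=W(G_t)$, and let $\Gamma_t$ be the value of $\Gamma$ at $(G_t,D_t)$. Define

$$
Z_t=A_t-G_{t-1},\qquad\xi_t=A_t-\bar A(D_{t-1}),\qquad n_t=\|A_t\|_F-\mathbb E_{t-1}\|A_t\|_F .
$$

We have $\mathbb E_{t-1}\|A_t\|_F^2\le V$. Convexity then gives $\mathbb E\|G_t\|_F^2\le V$ and $\mathbb E\|Z_t\|_F^2\le4V$. Consequently, the three series

$$
\sum_t\rho_tn_t,\qquad\sum_t\rho_t\langle\xi_t,X_{t-1}-\Sigma\rangle,\qquad\sum_t\rho_t^2\|Z_t\|_F^2 \tag{8}
$$

converge almost surely. The first two are $L^2$-bounded martingales, because $\mathbb B$ is bounded. The third has finite expectation. Fix a sample path on which all three converge.

First,

$$
\|G_t\|_F\le\|G_{t-1}\|_F-\rho_t\big(\|G_{t-1}\|_F-\sqrt V\big)+\rho_tn_t .
$$

Lemma 5 gives $\limsup_t\|G_t\|_F\le2\sqrt V$. Hence $\|Z_t\|_F\le4\sqrt V+n_t$ for large $t$.

Next, $\chi$ is bounded and uniformly continuous. For each $\delta>0$ there is thus a constant $K_\delta$ with

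$$
(\chi(r)-\chi(r'))^2\le\delta^2/N+K_\delta^2(r-r')^2 .
$$

By Lemma 4, $\|X_t-X_{t-1}\|_F\le\delta+K_\delta\rho_t\|Z_t\|_F$. This bound holds even when the eigenbasis jumps.

The matrix $X_t$ attains the maximum in (3) for $G_t$, and it is feasible for $G_{t-1}$. Therefore, for large $t$,

$$
W_t-W_{t-1}\le\rho_t\langle Z_t,X_t-\Sigma\rangle\le-\rho_t\Gamma_{t-1}+4\delta\sqrt V\rho_t+m_t,
$$

where

$$
m_t=\rho_t\langle\xi_t,X_{t-1}-\Sigma\rangle+\delta\rho_tn_t+K_\delta\rho_t^2\|Z_t\|_F^2 .
$$

By (8), the series $\sum_tm_t$ converges.

Given $\epsilon>0$, take $\gamma$ from Theorem 1 and choose $\delta$ with $4\delta\sqrt V\le\gamma/2$. Lemma 5 gives $\limsup_tW_t\le\epsilon$. Hence $W_t\to0$, and Theorem 1(2) completes the proof. ∎

## Appendix D. Proof of Theorem 3

We replace the boundary of the ball by a quadratic penalty. Let $\tilde f'=\tilde c$, so that $a\le\tilde f''\le L$ on $\mathbb R$. Define $\tilde W$ by (3), with $\tilde f$ in place of $f$ and the maximum taken over all symmetric matrices. As in Lemma 2, the maximizer is $\tilde X=\tilde c^{-1}(G)$. Formula (7) and Taylor's theorem give

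$$
\tfrac a2\|\tilde X-\Sigma\|_F^2\le\tilde W(G)\le\tfrac L2\|\tilde X-\Sigma\|_F^2. \tag{9}
$$

The convex function $\tilde W$ has the subgradient $\tilde c^{-1}(G)-\Sigma$, which is $1/a$-Lipschitz by Lemma 4. Hence $\tilde W$ is $1/a$-smooth.

Put $H=\bar A(D)-G$. In the basis $D$, the diagonal entries of $H$ are $\tilde c(S_{ii})-\tilde c(v_i)$, where $v_i=\tilde c^{-1}(r_i)$. Its other entries are given by (2). The $2\times2$ matrices in that integral are convex combinations of a principal submatrix of $S$ and its diagonal, so their spectra lie in $[\ell,u]$.

Thus each entry of $H$ is the corresponding entry of $\Sigma-\tilde X$ multiplied by a number in $[a,L]$. With $\tilde\Gamma=\langle\Sigma-\tilde X,H\rangle$, we obtain

$$
\tilde\Gamma\ge a\|\tilde X-\Sigma\|_F^2\ge2\omega\tilde W,\qquad\|H\|_F^2\le L\tilde\Gamma .
$$

Smoothness and $\mathbb E_{t-1}\|\xi_t\|_F^2\le V/M$ now give, whenever $\rho_t\le2\omega$,

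$$
\begin{aligned}
\mathbb E_{t-1}\tilde W_t&\le\tilde W_{t-1}-\rho_t\tilde\Gamma_{t-1}+\frac{\rho_t^2}{2a}\Big(L\tilde\Gamma_{t-1}+\frac VM\Big)\\
&\le(1-2\omega\rho_t+\rho_t^2)\,\tilde W_{t-1}+\frac{\rho_t^2V}{2aM}.
\end{aligned}\tag{10}
$$

For part 1, write $n=t+t_0$ and $B=2V/(\omega^2aM)$. Since $\rho_t\le\omega$, (10) implies

$$
\mathbb E\tilde W_t\le(1-2/n)\,\mathbb E\tilde W_{t-1}+B/n^2 .
$$

Multiplying by $n(n-1)$ and summing yields $\mathbb E\tilde W_t\le t_0^2\tilde W_0/n^2+B/n$. The claim follows from (9).

For part 2, (10) applies for all $t\ge1/(2\omega)$. Iterating it gives

$$
\mathbb E\tilde W_t=\mathcal O\Big(t^{-2\omega}\sum_{s\le t}s^{2\omega-2}\Big),
$$

which yields the three stated rates. ∎

## Appendix E. Proof of Theorem 4

We use coordinates in which $\Sigma=\operatorname{diag}(\lambda)$, and put $E_t=G_t-c(\Sigma)$. Suppose, for a contradiction, that $\mathbb E\operatorname{off}(S_t)^2=\mathcal O(t^{-\beta})$. We may assume that $\max\{2\theta,\frac12\}<\beta\le1$.

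By (2) and Lemma 4, both $C(S)$ and $c(S)$ are within $L\operatorname{off}(S)$ of $\operatorname{diag}(c(S_{kk}))$ in Frobenius norm. Hence $\|\bar A(D)-c(\Sigma)\|_F\le2L\operatorname{off}(S)$. Since

$$
E_t=\frac1t\sum_{s\le t}\big(\bar A(D_{s-1})-c(\Sigma)+\xi_s\big),
$$

Minkowski's inequality and orthogonality of the $\xi_s$ give $\mathbb E\|E_t\|_F^2=\mathcal O(t^{-\beta})$.

We next linearize the mean update at $G=c(\Sigma)+E$. The eigenvalues of $c(\Sigma)$ are distinct. For small $E$, after ordering and signing the columns, we have $D=I+\mathcal O(\|E\|_F)$. First-order eigenvector perturbation gives

$$
S_{ij}=-\frac{\lambda_i-\lambda_j}{c(\lambda_i)-c(\lambda_j)}\,E_{ij}+\mathcal O(\|E\|_F^2).
$$

Also, $C-\operatorname{diag}(r)=\mathcal O(\|E\|_F)$ and $\kappa(s,s',0)=\alpha(s)\alpha(s')$. By (2),

$$
(\bar A(D)-G)_{ij}=-\theta E_{ij}+\mathcal O(\|E\|_F^2).
$$

Because $\bar A$ is bounded, this estimate holds for all $E$ after enlarging the constant. Thus $e_t=(E_t)_{ij}$ satisfies

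$$
e_t=(1-\theta/t)\,e_{t-1}+(\zeta_t+R_t)/t,\qquad\zeta_t=(\xi_t)_{ij},\qquad\mathbb E|R_t|=\mathcal O(t^{-\beta}).
$$

Let $p_t=\prod_{s\le t}(1-\theta/s)\asymp t^{-\theta}$. Since $\beta>2\theta$, we have $e_t/p_t\to0$ in $L^2$. Therefore

$$
\frac{e_n}{p_n}+T_n=-\sum_{s>n}\frac{R_s}{sp_s},\qquad T_n:=\sum_{s>n}\frac{\zeta_s}{sp_s}.
$$

The series $T_n$ converges in $L^2$ because $\theta<\frac12$. Subtracting the conditional expectation $\mathbb E_n$ from both sides gives

$$
\mathbb E|T_n|=\mathcal O(n^{\theta-\beta}). \tag{11}
$$

On the other hand, Theorem 2 and dominated convergence give $\mathbb E\zeta_s^2\to c(\lambda_i)c(\lambda_j)/M>0$. Hence $\mathbb ET_n^2\asymp n^{2\theta-1}$. The $\zeta_s$ have bounded fourth moments, so Burkholder's inequality gives $\mathbb ET_n^4=\mathcal O(n^{4\theta-2})$. By Hölder's inequality,

$$
\mathbb E|T_n|\ge(\mathbb ET_n^2)^{3/2}(\mathbb ET_n^4)^{-1/2}\ge K n^{\theta-1/2}
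$$

for some $K>0$ and all large $n$. This contradicts (11), since $\beta>\frac12$. ∎

## Appendix F. Proof of Theorem 5

Scaling $q$ does not affect the eigenbases, so we take $q=\operatorname{sgn}$. Almost surely, every code $x_t$ lies in $\{\pm1\}^N$. Put $R_t=t(G_t-I)$. Then

$$
R_t=R_{t-1}+D_{t-1}(x_tx_t^T-I)D_{t-1}^T .
$$

*The averaged bound.* We use the argument of the perceptron bound [12]. In the basis $D_{t-1}$, the matrix $R_{t-1}$ is diagonal and the increment has zero diagonal. Hence $\|R_t\|_F^2=N(N-1)t$.

Formula (2) gives $C_{ij}=\frac2\pi\arcsin\big(S_{ij}/\sqrt{S_{ii}S_{jj}}\big)$. With $S=S_{t-1}$, we get

$$
\Gamma_{t-1}:=\mathbb E_{t-1}\langle\Sigma,R_t-R_{t-1}\rangle=\sum_{i\ne j}S_{ij}C_{ij}\ge\frac{2}{\pi\lambda_1}\operatorname{off}(S_{t-1})^2. \tag{12}
$$

Summing (12) and using $\langle\Sigma,R_T\rangle\le\|\Sigma\|_FN\sqrt T$ proves the bound.

*The dictionary moves slowly.* Since every entry of $x_t$ has square one, the matrix determinant lemma shows that each rank-one update maps a characteristic polynomial $p$ to $p-p'$. This identity also appears in [13]. Writing $\partial=d/dz$, the characteristic polynomial of $R_t/\sqrt t$ is therefore

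$$
\big[e^{\partial/\sqrt t}(1-\partial/\sqrt t)\big]^tz^N\ \longrightarrow\ e^{-\partial^2/2}z^N .
$$

The limit is the Hermite polynomial of degree $N$, which has distinct real zeros $h_1,\dots,h_N$.

The eigenvalue gaps of $R_t/\sqrt t$ are thus eventually bounded away from zero. This matrix changes by $\mathcal O(t^{-1/2})$ at each step, so its eigenprojections do too. Consequently, for some $K>0$ and all large $t$,

$$
\big|\operatorname{off}(S_t)^2-\operatorname{off}(S_{t-1})^2\big|\le K/\sqrt t. \tag{13}
$$

*Almost sure convergence.* We adapt the usual argument for a Lyapunov function with finitely many critical values [14]. The sequence $\psi_t=\langle\Sigma,R_t\rangle/\sqrt t$ is bounded, and

$$
\psi_t-\psi_{t-1}=(\Gamma_{t-1}+m_t)/\sqrt t+\mathcal O(1/t),
$$

where the $m_t$ are martingale differences bounded by a constant $B$. For $\gamma>0$, put

$$
\eta_s=\sup_{n\ge s}\Big[-\sum_{t=s+1}^n\frac{\gamma+m_t}{\sqrt t}\Big].
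$$

Multiply the bracket by $2\gamma\sqrt s/B^2$ and exponentiate. By Hoeffding's lemma, the result is a supermartingale in $n$. Hence $\Pr(\eta_s>\delta)\le e^{-2\gamma\delta\sqrt s/B^2}$, and $\eta_s\to0$ almost surely by the Borel–Cantelli lemma.

Fix a rational $\epsilon>0$ and take $3\gamma=2\epsilon^2/(\pi\lambda_1)$. By (12), if $s$ is large and $\operatorname{off}(S_t)\ge\epsilon$ for $s\le t<n$, then

$$
\psi_n-\psi_s\ge\gamma\sum_{t=s+1}^nt^{-1/2}-\eta_s. \tag{14}
$$

Let $\mathcal V$ be the finite set of sums $\sum_ih_i\lambda_{\sigma(i)}$ over permutations $\sigma$. By the Hoffman–Wielandt inequality, the diagonal of $S_t$ is within $\operatorname{off}(S_t)$ of a permutation of $\lambda$. Hence

$$
\operatorname{dist}(\psi_t,\mathcal V)\le N\operatorname{off}(S_t)+o(1).
$$

Suppose that $\psi_t$ does not converge. Its increments tend to zero, so it crosses some closed interval of positive length, disjoint from $\mathcal V$, downward infinitely often. During late crossings, $\operatorname{off}(S_t)$ is bounded below, and (14) allows a decrease of only $o(1)$. This is a contradiction, so $\psi_t$ converges.

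Finally, suppose that $\operatorname{off}(S_s)^2\ge2\epsilon^2$ for infinitely many $s$. By (13), inequality (14) then applies with $n=s+\lfloor\epsilon^2\sqrt s/K\rfloor$. It gives $\psi_n-\psi_s\ge\gamma\epsilon^2/K-o(1)$, which contradicts the convergence of $\psi_t$. ∎

## Appendix G. Proof of Lemma 3

The measure $dq_\Delta$ has mass $\Delta$ at each point $z_k=(k+\frac12)\Delta$, $k\in\mathbb Z$. Let

$$
m_s(y)=\mathbb E\,q_\Delta(y+\sqrt s\,g),\qquad x=2\pi^2s/\Delta^2,\qquad\tau=e^{-x}.
$$

For $s>0$, Poisson summation and Jacobi's triple product give

$$
m_s'(y)=\sum_{n\in\mathbb Z}(-1)^n\tau^{n^2}e^{2\pi\mathrm iny/\Delta}=\prod_{n\ge1}(1-\tau^{2n})\Big(1-2\tau^{2n-1}\cos\frac{2\pi y}\Delta+\tau^{4n-2}\Big). \tag{15}
$$

In particular,

$$
\alpha(s)=m_s'(0)=\prod_{n\ge1}(1-\tau^{2n})(1-\tau^{2n-1})^2,
$$

which is increasing in $s$.

*Part 1.* By (4),

$$
c'(s)=\Delta\sum_k\frac{z_k^2}{s}\,\phi_s(z_k)=\alpha(s)+2s\alpha'(s).
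$$

Hence $c(s)-s\alpha(s)$ is nondecreasing. For $0<s_1<s_2$, it follows that

$$
c(s_2)-c(s_1)\ge s_2\alpha(s_2)-s_1\alpha(s_1)\ge(s_2-s_1)\,\alpha(s_2)\ge(s_2-s_1)\,\alpha(s_1).
$$

The case $s_1=0$ follows by continuity of $c$ at zero.

*Part 2.* By (15), $m_s$ is convex on $[0,\Delta/2]$, with $m_s(0)=0$ and $m_s(\Delta/2)=\Delta/2$. Thus $0\le m_s(y)\le y$ for $0\le y<\Delta/2$. For $y>\Delta/2$, we have $m_s(y)\le y+\Delta/2<2y$. Both bounds also hold for $s=0$. Since $m_s$ is odd, $|m_s(y)|<2|y|$ for almost every $y$.

Let $z\sim\mathcal N(0,S)$, and write $z_j=\beta z_i+\sqrt s\,g$, where $\beta=S_{ij}/S_{ii}$ and $g$ is independent of $z_i$. Gaussian integration by parts gives

$$
|C_{ij}|=\big|\mathbb E[q(z_i)\,m_s(\beta z_i)]\big|<2|\beta|\,\mathbb E[z_iq(z_i)]=2|S_{ij}|\,\alpha(S_{ii}).
$$

*Part 3.* For $s\ge\ell$, we have $x\ge\pi^2/2$ and $\tau<0.0072$. From $c'=\alpha+2s\alpha'$ and (15),

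$$
c'(s)=1+\sum_{n\ge1}(-1)^{n+1}(4xn^2-2)\,e^{-xn^2}.
$$

The terms alternate and decrease in size, and the first is below $0.13$. Hence $1\le c'(s)\le1.13$.

For a $2\times2$ covariance matrix $B\succeq\ell I$, Poisson summation gives

$$
\kappa=\sum_{n\in\mathbb Z^2}(-1)^{n_1+n_2}e^{-2\pi^2n^TBn/\Delta^2}.
$$

Therefore $|\kappa-1|\le\big(\sum_{n\in\mathbb Z}0.0072^{\,n^2}\big)^2-1<0.03$.

*Part 4.* Here $\tau\ge e^{-\pi^2/8}>0.29$, so $\alpha(s)\le(1-\tau^2)(1-\tau)^2<0.47$. ∎

## Appendix H. Proof of Theorem 6

Write $S=S_{t-1}$ and $C=C(S)$. Since $D_t$ diagonalizes $\bar A(D_{t-1})$, equation (6) gives

$$
J(S_t)\le W\big(\bar A(D_{t-1})\big)=\operatorname{tr}f^*(C)-\langle S,C\rangle+\operatorname{tr}f(S). \tag{16}
$$

Integrating Lemma 3(1) shows that, for $s>0$ and $s'\ge0$,

$$
f(s')\ge f(s)+c(s)(s'-s)+\tfrac12\alpha(s)(s'-s)^2 .
$$

Maximizing $\mu s'-f(s')$ over $s'$ then gives

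$$
f^*(\mu)\le\mu s-f(s)+\frac{(\mu-c(s))^2}{2\alpha(s)}. \tag{17}
$$

Let $\mu_j$ be the eigenvalues of $C$. Take $P$ from Lemma 4, for $C$ and the standard basis, so that $\operatorname{tr}f^*(C)=\sum_{i,j}P_{ij}f^*(\mu_j)$. If $S_{ii}=0$, the $i$-th row of $C$ vanishes, and row $i$ contributes $f^*(0)=0$. In every other row, apply (17) with $s=S_{ii}$. Lemma 4 yields

$$
\operatorname{tr}f^*(C)\le\sum_{i:\,S_{ii}>0}\Big[C_{ii}S_{ii}-f(S_{ii})+\sum_{j\ne i}\frac{C_{ij}^2}{2\alpha(S_{ii})}\Big].
$$

Substituting this into (16), and using that $C_{ij}$ has the sign of $S_{ij}$, we obtain

$$
J(S_t)\le J(S_{t-1})-\sum_{i\ne j:\ S_{ij}\ne0}|C_{ij}|\Big(|S_{ij}|-\frac{|C_{ij}|}{2\alpha(S_{ii})}\Big).
$$

Every summand is positive by Lemma 1 and Lemma 3(2). By continuity, it has a positive minimum on each compact set $\{S\in\mathbb B:|S_{ij}|\ge\epsilon\}$. Since $J\ge0$, an off-diagonal entry of size at least $\epsilon$ can occur only finitely often. Hence $\operatorname{off}(S_t)\to0$. ∎
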